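# Sharp convergence conditions and contraction factors of the minimum residual HSS iteration method for non-Hermitian positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the minimum residual Hermitian and skew-Hermitian splitting (MRHSS) iteration converges from every initial vector. Its known field-of-values condition is shown not to be necessary and is replaced by an exact one. Fix a positive definite Hermitian part of order $n\ge3$ with extreme eigenvalues $m<L$. The method converges for all skew-Hermitian parts if and only if the shift satisfies $\alpha\ge(\sqrt L-\sqrt m)^2/4$. It converges for all shifts and all skew-Hermitian parts of norm at most $s$ if and only if $s\le 2mL/(L-m)$. We also compute the worst-case contraction factor of each half-step and, for $n\ge4$, a shift that is worst-case optimal for any number of steps. Finally, a weighted variant reported to be unconditionally convergent is shown to fail on open sets of data, while another weight gives a convergence bound independent of the skew-Hermitian part.

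**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Stagnation · Contraction factor · Iteration parameter

**Mathematics Subject Classification** 65F10 · 15A60

## 1 Introduction

Discretized convection-diffusion equations and many other models lead to a linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,\tag{1}$$

whose Hermitian part $H=(A+A^*)/2$ is positive definite. Let $S=(A-A^*)/2$, let $m=\lambda_1\le\dots\le\lambda_n=L$ be the eigenvalues of $H$, and put $\kappa=L/m$. We call an iteration *convergent* if it converges to $A^{-1}b$ from every initial vector.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [2] alternates solves with $\alpha I+H$ and $\alpha I+S$. It is convergent for every $\alpha>0$. For $\alpha=\sqrt{mL}$ its convergence factor is at most $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever $S$ is.

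Yang, Cao and Wu [11] chose the length of each half-step by minimizing the Euclidean residual norm. The resulting MRHSS method was often much faster than HSS in their experiments. Put

$$M_1=A(\alpha I+H)^{-1},\qquad M_2=A(\alpha I+S)^{-1}.$$

Their main result [11, Theorem 2] states that MRHSS is convergent if and only if

$$0\notin\mathscr F(M_1)\cap\mathscr F(M_2),\tag{2}$$

where $\mathscr F$ denotes the field of values. It also bounds the contraction factor through the distances of these two sets from the origin.

Since (2) is hard to verify, later work modified the method. Yang [10] used a weighted norm in the second half-step and reported unconditional convergence. Ameri and Beik [1] obtained convergence for all $S$ by using the shift $(m+L)/2$ in the second half-step. The norm estimate behind this choice covers the shifts greater than $L/2$. Beik, Benzi and Najafi-Kalyani [3] enlarged the search spaces and proved convergence under the analogue of (2). We use the formulations of [1, 10] given in [3, Sect. 1].

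In this work we give an exact convergence criterion (Theorem 1), which is strictly weaker than (2). We then obtain the following explicit results for a fixed $H$ with $m<L$.

- For every $\alpha$ and every bound on $\|S\|$, we find the worst-case contraction factor of each half-step (Theorem 2).
- For $n\ge3$, MRHSS is convergent for all $S$ exactly when $\alpha\ge(\sqrt L-\sqrt m)^2/4$. It is convergent for all $\alpha$ and all $\|S\|\le s$ exactly when $s\le2mL/(L-m)$ (Theorem 3).
- For $n\ge4$ and unrestricted $S$, we find the worst-case factor of a full step. The worst-case reduction in $k$ steps, minimized over $\alpha$, equals $((\kappa-1)/(\kappa+1))^k$ (Theorem 4).
- If $n\ge4$ and $\lambda_2<\lambda_{n-1}$, failure below the threshold occurs on open sets of matrices and initial vectors. The method of [10] fails in the same way at $\alpha=\sqrt{mL}$ when $\kappa>17+12\sqrt2$ (Theorem 5).
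- With the weight $(\alpha I+H)^{-1}$ in both half-steps, the method is always convergent, with a bound independent of $S$. No other common power of $\alpha I+H$ always gives convergence (Theorem 6).

Section 2 describes the method and the test matrices used in the proofs. Section 3 establishes the convergence properties. Section 4 gives three examples in exact arithmetic, and Sect. 5 concludes.

## 2 The MRHSS iteration method

We treat the original method and its weighted versions together. Write $\|\cdot\|$ for the 2-norm, $\|r\|_W^2=r^*Wr$, and $P=\alpha I+H$. Residuals are denoted by $r^{(j)}=b-Ax^{(j)}$, and the iteration stops if one of them vanishes.

**Method 1** (The MRHSS$(p,q)$ iteration method) *Let $\alpha>0$, $p,q\in\mathbb R$, $W_1=P^{-p}$ and $W_2=P^{-q}$. Starting from $x^{(0)}$, repeat for $k=0,1,\dots$:*

(i) *set $x^{(k+1/2)}=x^{(k)}+\beta_kP^{-1}r^{(k)}$, where $\beta_k\in\mathbb C$ minimizes $\|r^{(k+1/2)}\|_{W_1}$;*

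(ii) *set $x^{(k+1)}=x^{(k+1/2)}+\gamma_k(\alpha I+S)^{-1}r^{(k+1/2)}$, where $\gamma_k\in\mathbb C$ minimizes $\|r^{(k+1)}\|_{W_2}$.*

The name MRHSS alone means $p=q=0$, the method of [11]. The method of [10] is MRHSS$(0,2)$; see [3, Eq. (5)].

The half-steps act on the residual by $\Phi_{M_1,W_1}$ and $\Phi_{M_2,W_2}$, where

$$\Phi_{K,W}(r)=r-\frac{\overline{r^*WKr}}{\|Kr\|_W^2}Kr,\qquad
\|\Phi_{K,W}(r)\|_W^2=\|r\|_W^2-\frac{|r^*WKr|^2}{\|Kr\|_W^2}.\tag{3}$$

This map is unchanged when $K$ is multiplied by a nonzero scalar. It is continuous in $(K,W,r)$ wherever $Kr\ne0$.

As in the theory of operator angles [5], let $\angle(x,y)$ be the angle for the real inner product $\operatorname{Re}x^*y$. It satisfies the triangle inequality, and $\angle(x,x+e)\le\arcsin(\|e\|/\|x\|)$ if $\|e\|<\|x\|$. By (3),

$$\|\Phi_{K,I}(r)\|\le\|r\|\sin\min\{\angle(r,Kr),\pi/2\},\tag{4}$$

with equality if $K$ and $r$ are real and the angle is at most $\pi/2$.

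If $m=L$, then $M_1$ is a positive multiple of $A$ and (2) holds. We therefore assume $m<L$, and write

$$c=\frac{L+m}2,\quad d=\frac{L-m}2,\quad g=\sqrt{mL},\quad a=g^2+\alpha c,\quad\Delta=(\alpha+m)(\alpha+L),$$

$$\alpha_{\rm cr}=\frac{c-g}2=\frac{(\sqrt L-\sqrt m)^2}4,\qquad s_{\rm cr}=\frac{g^2}d=\frac{2mL}{L-m}.$$

The function $h(\alpha,t)=\alpha c+t^2-d\sqrt{\alpha^2+t^2}$ is strictly increasing in $\alpha\ge0$, because $c>d$. Since $\alpha_{\rm cr}(c-\alpha_{\rm cr})=d^2/4$, we have

$$h(\alpha_{\rm cr},t)=\Big(\sqrt{\alpha_{\rm cr}^2+t^2}-\frac d2\Big)^2,\qquad h(\alpha_{\rm cr},t_0)=0\quad\text{for }t_0=\sqrt{g\alpha_{\rm cr}}.\tag{5}$$

Method 1 is invariant under unitary changes of basis, so all constructions are made in an orthonormal eigenbasis of $H$. The next two remarks introduce the test matrices.

**Remark 1** Let

$$H_0=\begin{pmatrix}m&0\\0&L\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

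and let $B_1(t),B_2(t)$ be the matrices $M_1,M_2$ belonging to $H_0+tJ$. Identify $\mathbb R^2$ with $\mathbb C$. Then

$$Jy=iy,\qquad H_0y=cy-d\bar y,\qquad \Delta(\alpha I+H_0)^{-1}y=(\alpha+c)y+d\bar y.$$

Using $M_1=I-(\alpha I-S)P^{-1}$, we see that, as $y\ne0$ varies, the quotients $(B_1(t)y)/y$ and $(B_2(t)y)/y$ run through the full circles

$$\frac{a+i(\alpha+c)t+d\sqrt{\alpha^2+t^2}\,e^{i\phi}}{\Delta}
\qquad\text{and}\qquad
\frac{c+it+de^{i\phi}}{\alpha+it},\qquad\phi\in\mathbb R,\tag{6}$$

respectively. The real part of each quotient is $y^TB_j(t)y/\|y\|^2$, and the modulus of its argument is $\angle(y,B_j(t)y)$. The centre of the second circle has positive real part. The least real part on that circle is $h(\alpha,t)/(\alpha^2+t^2)$.

**Remark 2** For $n\ge4$, write $H=H_0\oplus\operatorname{diag}(\lambda_2,\lambda_{n-1})\oplus H_3$ and take

$$S_{t,N}=tJ\oplus NJ\oplus iI.$$

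The third block is absent if $n=4$. Let $D=\operatorname{diag}(\alpha+\lambda_2,\alpha+\lambda_{n-1})^{-1}$. As $N\to\infty$,

$$N^{-1}M_1\to K_1:=0\oplus JD\oplus0,\qquad
M_2\to K_2:=B_2(t)\oplus I\oplus\frac{H_3+iI}{\alpha+i}.\tag{7}$$

If $t>0$, these matrices extend continuously to $\alpha=0$, and the convergence is uniform for $\alpha$ in bounded subsets of $[0,\infty)$. In the limit, the first half-step acts only on the second block.

## 3 The convergence properties of the MRHSS iteration method

We begin with a single matrix. Call $r\ne0$ a *stagnation vector* if

$$r^*M_1r=r^*M_2r=0.\tag{8}$$

Condition (2) fails as soon as each of these equations has a nonzero solution. Only a common solution obstructs convergence.

**Theorem 1** *The MRHSS method is convergent if and only if it has no stagnation vector. Moreover,*

$$\|r^{(k+1)}\|\le\Big(1-\frac{\chi^2}{12}\Big)\|r^{(k)}\|,\qquad
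\chi^2=\min_{\|r\|=1}\sum_{j=1}^2\frac{|r^*M_jr|^2}{\|M_j\|^2}.\tag{9}$$

*Proof* A stagnation vector is fixed by both half-steps. If there is none, then $\chi>0$ by compactness, so it suffices to prove (9).

Let $r=r^{(k)}$ have norm one. We may assume $r^{(k+1/2)}\ne0$, and denote its normalization by $z$. Put $\eta_1=|r^*M_1r|/\|M_1r\|$ and $\eta_2=|z^*M_2z|/\|M_2z\|$. By (3), $|r^*z|^2=1-\eta_1^2$. Thus $rr^*-zz^*$ has trace norm $2\eta_1$, and

$$|r^*M_2r-z^*M_2z|\le2\eta_1\|M_2\|.$$

It follows that $\chi^2\le\eta_1^2+(\eta_2+2\eta_1)^2\le6(\eta_1^2+\eta_2^2)$. Finally,

$$\|r^{(k+1)}\|=\sqrt{(1-\eta_1^2)(1-\eta_2^2)}\le1-\tfrac12(\eta_1^2+\eta_2^2).\qquad\square$$

We next give contraction factors that involve only $\alpha$, $m$, $L$ and a bound $s$ on $\|S\|$. Define

$$\theta_1=\arctan\frac{(\alpha+c)s}{a}+\arcsin\frac{d\sqrt{\alpha^2+s^2}}{\sqrt{a^2+(\alpha+c)^2s^2}},$$

$$\theta_2=\max_{0\le t\le s}\psi(t),\qquad
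\psi(t)=\Big|\arctan\frac t\alpha-\arctan\frac tc\Big|+\arcsin\frac d{\sqrt{c^2+t^2}},$$

and let $\rho_j(\alpha,s)=\sin\min\{\theta_j,\pi/2\}$. Since $\psi(t)\to0$ as $t\to\infty$, the maximum defining $\theta_2$ is also attained when $s=\infty$.

**Theorem 2** *If $\|S\|\le s<\infty$, the MRHSS residuals satisfy*

$$\|r^{(k+1/2)}\|\le\rho_1(\alpha,s)\|r^{(k)}\|,\qquad
\|r^{(k+1)}\|\le\rho_2(\alpha,s)\|r^{(k+1/2)}\|.\tag{10}$$

*For every $H$, $\alpha$ and $s$, each constant is attained by its half-step for some $S$ with $\|S\|\le s$ and some input residual. Furthermore,*

$$\rho_1(\alpha,s)<1\iff d\sqrt{\alpha^2+s^2}<a,\qquad
\rho_2(\alpha,\infty)<1\iff\alpha>\alpha_{\rm cr}.\tag{11}$$

*Proof* Put $R=d\sqrt{\alpha^2+s^2}$. The disc with centre $a+i(\alpha+c)s$ and radius $R$ excludes the origin, and $\theta_1$ is the largest argument on it. This gives the first equivalence in (11).

The first bound in (10) is trivial unless $R<a$. In that case let $\|r\|=1$ and $t=\|Sr\|\le s$. Write $\Delta P^{-1}=(\alpha+c)I+\tilde E$, where $\|\tilde E\|=d$. Then

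$$\Delta M_1r=ar+(\alpha+c)Sr-(\alpha I-S)\tilde Er.$$

The last term has norm at most $R$, and $\operatorname{Re}r^*Sr=0$. Hence

$$\angle(r,M_1r)\le\arctan\frac{(\alpha+c)t}a+\arcsin\frac R{\sqrt{a^2+(\alpha+c)^2t^2}}.$$

The right side is the largest argument on the disc with centre $a+i(\alpha+c)t$ and radius $R$. This disc lies in the open right half-plane, so moving it upwards increases the argument of each point. The angle is therefore at most $\theta_1$, and (4) applies.

For the second half-step, write $r=(\alpha I+S)v$, scale so that $\|v\|=1$, and put $t=\|Sv\|$. With $E=H-cI$ we have

$$r=\alpha v+Sv,\qquad M_2r=(cv+Sv)+Ev,\qquad\|E\|=d.\tag{12}$$

The angle between $r$ and $cv+Sv$ is the first term of $\psi(t)$, and $\|cv+Sv\|^2=c^2+t^2$. Thus $\angle(r,M_2r)\le\psi(t)\le\theta_2$, which proves (10).

For attainment, take $S=tJ\oplus0$ and use Remark 1. The largest moduli of the arguments on the circles (6) are $\theta_1$ (for $t=s$) and $\psi(t)$, respectively. Both centres lie in the open right half-plane, so a circle meets the imaginary axis whenever its largest angle is at least $\pi/2$. Hence the angle $\min\{\theta_j,\pi/2\}$ occurs for a real vector, and equality holds in (4).

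Finally, $\psi(t)<\pi/2$ if and only if $h(\alpha,t)>0$. By (5) and monotonicity in $\alpha$, this holds for all $t$ exactly when $\alpha>\alpha_{\rm cr}$. $\square$

**Remark 3** The maximum defining $\theta_2$ has a closed form. Put $\tau=t/\sqrt{g^2+t^2}$ and

$$\Pi(\tau)=(g^2-\alpha^2)\tau^2+\alpha d\tau+\alpha(\alpha-c).$$

Differentiation shows that $\psi'(t)$ has the sign of $-\Pi(\tau)$ if $\alpha\le c$, and the sign of $\Pi(-\tau)$ if $\alpha>c$. Since $\Pi(0)=\alpha(\alpha-c)$, $\Pi(1)=m(L-\alpha)$ and $\Pi(-1)=L(m-\alpha)$, the function $\psi$ is unimodal. Therefore

$$\theta_2=\psi\Big(\min\Big\{s,\frac{g\tau_*}{\sqrt{1-\tau_*^2}}\Big\}\Big),\qquad
\tau_*=\frac{2|c-\alpha|}{d+\sqrt{d^2+4(c-\alpha)(g^2-\alpha^2)/\alpha}}.$$

Theorem 2 treats the half-steps separately, so one of them might still compensate for the other. The following main result shows that, in the worst case over $S$, such compensation gains only the single shift $\alpha_{\rm cr}$ once $n\ge3$.

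**Theorem 3** *Fix a positive definite $H$ with $m<L$.*

(i) *Let $n\ge3$ and $\alpha>0$. The MRHSS method is convergent for every skew-Hermitian $S$ if and only if*

$$\alpha\ge\alpha_{\rm cr}=\tfrac14\big(\sqrt L-\sqrt m\big)^2.$$

(ii) *Let $n\ge3$ and $s\ge0$. The method is convergent for every $\alpha>0$ and every $S$ with $\|S\|\le s$ if and only if*

$$s\le s_{\rm cr}=\frac{2mL}{L-m}.$$

*If $s>s_{\rm cr}$, a single $S$ of norm $s$ makes it fail for all sufficiently small $\alpha>0$.*

(iii) *If $n=2$, the method is convergent for every $S$ and every $\alpha>0$.*

*Proof* Throughout, $u=P^{-1}r$ and $v=(\alpha I+S)^{-1}r$, so that (8) reads $r^*Au=r^*Av=0$.

*Sufficiency in* (i). Let $\alpha\ge\alpha_{\rm cr}$ and suppose that $r$ is a stagnation vector, scaled so that $\|v\|=1$. Put $t=\|Sv\|$, so that $\|r\|^2=\alpha^2+t^2$. By (12),

$$0=\operatorname{Re}r^*Av=\alpha c+t^2+\operatorname{Re}r^*Ev\ge h(\alpha,t)\ge h(\alpha_{\rm cr},t)\ge0.$$

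Equality holds throughout. By (5) and the equality case of the Cauchy–Schwarz inequality, $\alpha=\alpha_{\rm cr}$, $\|r\|=d/2$ and $Ev=-2r$.

Since $E$ is Hermitian and $\|Ev\|=\|E\|=d$, we have $E^2v=d^2v$. Hence $Er=-d^2v/2$, and

$$P\big((\alpha+c)r+\tfrac12d^2v\big)=\big((\alpha+c)^2-d^2\big)r=\Delta r.$$

Consequently

$$0=\Delta\,r^*Au=(\alpha+c)r^*Ar+\tfrac12d^2r^*Av=(\alpha+c)r^*Ar,$$

which contradicts $\operatorname{Re}r^*Ar>0$. Theorem 1 now gives convergence.

*Necessity in* (i). Let $\alpha<\alpha_{\rm cr}$. We work in the real span of orthonormal eigenvectors $e_1,e_2,e_3$ for $m,L,\lambda_2$, and set $S=0$ on their orthogonal complement. Take

$$r=\frac{L^{1/4}e_1+m^{1/4}e_2}{(\sqrt m+\sqrt L)^{1/2}},\qquad w=(H-\alpha I)r.$$

This $r$ is the extremal vector of the Shisha–Mond inequality [7]. Direct calculation gives

$$\|r\|=1,\qquad w^Tr=g-\alpha,\qquad\|w\|^2=(g+\alpha)^2+4g(\alpha_{\rm cr}-\alpha)>(g+\alpha)^2.$$

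Thus there is $\omega>0$ for which $z=-(g+\alpha)w/\|w\|^2+\omega e_3$ is a unit vector. The vectors $v=(r+z)/(2\alpha)$ and $v'=(r-z)/2$ are orthogonal. For $\nu\in\mathbb R$, define a real skew-symmetric matrix by

$$Sx=\frac{(v^Tx)v'-(v'^Tx)v}{\|v\|^2}+\nu\,v\times x.$$

For every $\nu$ we have $Sv=v'$. Hence $(\alpha I+S)v=r$, and

$$r^TAv=1+w^Tv=1+\frac{(g-\alpha)-(g+\alpha)}{2\alpha}=0.$$

The quantity $r^TAu$ is affine in $\nu$, with slope $r^T(v\times u)$. This slope is nonzero, because $r$ and $u$ span $\operatorname{span}\{e_1,e_2\}$ while $e_3^Tv\ne0$. A suitable $\nu$ therefore makes $r$ a stagnation vector.

*Sufficiency in* (ii). If $s\le s_{\rm cr}$, then $d\sqrt{\alpha^2+s^2}\le d\alpha+g^2<a$ for every $\alpha>0$. Apply Theorem 2.

*Necessity in* (ii). Let $s>s_{\rm cr}$. In the same three-dimensional space take $Sx=\xi\times x$ with $\|\xi\|=s$, so that $\|S\|=s$. Since $S\xi=0$ and $S^2=\xi\xi^T-s^2I$,

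$$\alpha(\alpha^2+s^2)(\alpha I+S)^{-1}=\xi\xi^T+\alpha(\alpha I-S).$$

For real $r$ and $\alpha>0$, the equations (8) are therefore equivalent to $F_1=F_2=0$, where

$$F_1(\alpha,r)=r^TA(\alpha I+H)^{-1}r,\qquad
F_2(\alpha,r)=(r^TH\xi)(\xi^Tr)+\alpha\,r^TA(\alpha I-S)r.$$

Both functions are smooth near $\alpha=0$.

For $\xi=se_3$, the form $F_1(0,\cdot)$ is indefinite on the plane $\xi^\perp$. Indeed, by (6), its extreme values on the unit circle are $1\pm ds/g^2$. Move $\xi$ slightly on the sphere $\|\xi\|=s$, so that it is not an eigenvector of $H$ and the form remains indefinite on $\xi^\perp$.

The two null lines of the form span $\xi^\perp$. Since $H\xi$ is not parallel to $\xi$, one of them contains a vector $\hat r$ with $\hat r^TH\xi\ne0$. At $(0,\hat r)$ both functions vanish, $\nabla_rF_2$ is a nonzero multiple of $\xi$, and $\nabla_rF_1$ has a nonzero component in $\xi^\perp$. The gradients are thus independent. The implicit function theorem gives a common zero near $\hat r$ for every sufficiently small $\alpha>0$.

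*Proof of* (iii). If $r$ is a stagnation vector, then $u$ and $v$ are both orthogonal to $A^*r\ne0$. As $n=2$, they are parallel, and $(\alpha I+S)u=\zeta r$ for some $\zeta\in\mathbb C$. Scale so that $\|u\|=1$, and put $\mu=u^*Hu$. Then $u^*r=\alpha+\mu\le\|r\|$ and $\operatorname{Re}\zeta=\alpha/(\alpha+\mu)$. From $Au=(1+\zeta)r-2\alpha u$ we obtain the contradiction

$$\operatorname{Re}r^*Au=\frac{2\alpha+\mu}{\alpha+\mu}\|r\|^2-2\alpha(\alpha+\mu)\ge\mu(\alpha+\mu)>0.\qquad\square$$

**Remark 4** For $n\ge3$, the usual HSS shift $\alpha=\sqrt{mL}$ makes MRHSS convergent for all $S$ if and only if $c\le3g$, that is,

$$\kappa\le17+12\sqrt2\approx33.97.$$

Also, the proof of (i) never uses that the two half-steps have the same shift. For the two-shift scheme of [1], with any nonnegative first shift, convergence for all $S$ holds exactly when the second shift is at least $\alpha_{\rm cr}$.

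We now turn to the speed of the complete iteration. For fixed $H$, let $\mathcal E_k(\alpha)$ be the supremum of $\|r^{(k)}\|/\|r^{(0)}\|$ for MRHSS over all skew-Hermitian $S$ and all $r^{(0)}\ne0$.

**Theorem 4** *Let $n\ge4$. Then $\mathcal E_1(\alpha)=\rho_2(\alpha,\infty)$ for every $\alpha>0$. For every $k\ge1$,*

$$\min_{\alpha>0}\mathcal E_k(\alpha)=\mathcal E_k\Big(\frac{m+L}2\Big)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k.$$

*Proof* Theorem 2 gives $\mathcal E_k(\alpha)\le\rho_2(\alpha,\infty)^k$, and $\rho_2(c,\infty)=d/c=(\kappa-1)/(\kappa+1)$.

For the lower bounds, use $S_{t,N}$ and $r^{(0)}=(y,\varepsilon e,0)$, where $y\in\mathbb R^2$ and $e=(1,0)^T$. Every vector $r$ of this form with $\varepsilon\ne0$ satisfies $K_1r\ne0$ and $r^*K_1r=0$. It is therefore fixed by $\Phi_{K_1,I}$. Letting first $N\to\infty$ and then $\varepsilon\to0$ gives

$$\mathcal E_1(\alpha)\ge\|\Phi_{B_2(t),I}(y)\|/\|y\|.$$

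By the proof of Theorem 2, suitable $t$ and $y$ make the right side equal to $\rho_2(\alpha,\infty)$.

For general $k$ take $t=0$, so that $B_2(0)=H_0/\alpha$. We use the classical two-dimensional worst case of the minimal residual iteration; see, for example, [6]. For $0<\nu<1$ put

$$y=\big(\sqrt{\nu/m},\ \sqrt{(1-\nu)/L}\big)^T,\qquad\mu=\nu m+(1-\nu)L.$$

The map $\Phi_{H_0/\alpha,I}$ has step length $\alpha/\mu$ at $y$, and sends $y$ to

$$\frac{2d\sqrt{\nu(1-\nu)}}{\mu}\big(\sqrt{(1-\nu)/m},\ -\sqrt{\nu/L}\big)^T.$$

Its successive step lengths thus alternate between $\alpha/\mu$ and $\alpha/(2c-\mu)$. As $\nu\to1/2$, its reduction in $k$ steps tends to $(d/c)^k$.

Choose $\nu$ so that neither step length equals one, which excludes at most two values. For small $\varepsilon\ne0$, the first $k$ step lengths $\gamma_j$ of $\Phi_{K_2,I}$, started at $(y,\varepsilon e,0)$, also differ from one. The second block of the residual is multiplied by $1-\gamma_j$ at each step, so it remains a nonzero multiple of $e$. Hence $\Phi_{K_1,I}$ is defined at all these iterates and fixes them.

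By continuity we may let $N\to\infty$, $\varepsilon\to0$ and $\nu\to1/2$, in this order. This gives $\mathcal E_k(\alpha)\ge(d/c)^k$. $\square$

**Remark 5** The upper bound at $\alpha=c$ also follows from the norm estimate recalled in [3, Proposition 1.1]. The new point is the lower bound for every shift, in which $S$ may depend on $k$ and $\alpha$. For comparison, HSS with $\alpha=g$ contracts $\|P^{-1}r\|$ by the factor $\sigma$, so $\|r^{(k)}\|\le\sqrt\kappa\,\sigma^k\|r^{(0)}\|$ for every $S$. For large $\kappa$, Euclidean residual minimization thus raises the worst-case number of steps per digit from $O(\sqrt\kappa)$ to order $\kappa$.

Stagnation vectors form a null set, so one may ask whether they affect other initial vectors. For restarted GMRES, Embree [4] observed that stagnation can attract whole regions of initial residuals. The next lemma gives a criterion of this kind for two alternating steps.

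**Lemma 1** *Let $K_1,K_2\in\mathbb C^{n\times n}$ and let $W_1,W_2$ be Hermitian positive definite. Put $f_j(r)=r^*W_jK_jr$ and $\Phi_j=\Phi_{K_j,W_j}$. Suppose that $\hat r$ satisfies*

$$f_j(\hat r)=0,\qquad|\hat r^*W_jK_j^2\hat r|<\|K_j\hat r\|_{W_j}^2\qquad(j=1,2),\tag{13}$$

$$(K_2\hat r)^*W_1K_1\hat r=\hat r^*W_1K_1K_2\hat r=0.\tag{14}$$

*Then, for all matrices and starting vectors in a neighbourhood of $(K_1,K_2,W_1,W_2,\hat r)$, alternating $\Phi_1$ and $\Phi_2$ produces a sequence with a nonzero limit.*

*Proof* With $\beta=\overline{f_j(r)}/\|K_jr\|_{W_j}^2$, we have

$$f_l(\Phi_jr)=f_l(r)-\bar\beta(K_jr)^*W_lK_lr-\beta\,r^*W_lK_lK_jr+|\beta|^2f_l(K_jr).$$

For $l=j$ the first two terms cancel. By (13), there are constants $0<\mu<1$ and $C>0$ such that, throughout a neighbourhood of the given data,

$$|f_j(\Phi_jr)|\le\mu|f_j(r)|,\qquad\|\Phi_jr-r\|\le C|f_j(r)|,\qquad|f_2(\Phi_1r)|\le|f_2(r)|+C|f_1(r)|.$$

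Put $\omega=(C+1)/(1-\mu)$. By (14), after shrinking the neighbourhood we also have

$$|f_1(\Phi_2r)|\le|f_1(r)|+\frac{1-\mu}{2\omega}|f_2(r)|.$$

The function $V=\omega|f_1|+|f_2|$ then decreases by at least $|f_1(r)|$ under $\Phi_1$, and by at least $(1-\mu)|f_2(r)|/2$ under $\Phi_2$. With $C'=2C/(1-\mu)$, this yields

$$\|\Phi_jr-r\|\le C'\big(V(r)-V(\Phi_jr)\big).\tag{15}$$

We may assume that (15) holds for all nearby matrices on a ball $\|r-\hat r\|\le R$ with $0<R<\|\hat r\|$. For data sufficiently close to the given ones, $\|r^{(0)}-\hat r\|+C'V(r^{(0)})<R$. By induction and telescoping in (15), the sequence stays in the ball and has finite length. Its limit lies in the ball and is therefore nonzero. $\square$

We say that a method *fails robustly* at $(A,\alpha)$ if there is a vector $\hat r$ such that the residuals have a nonzero limit for all matrices, shifts and initial residuals sufficiently close to $(A,\alpha,\hat r)$.

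**Theorem 5** *Fix $H$ with $n\ge4$ and $\lambda_2<\lambda_{n-1}$.*

(i) *For every $\alpha_0\in(0,\alpha_{\rm cr})$ there is a single $S$ for which MRHSS fails robustly at every $\alpha\in(0,\alpha_0]$.*

(ii) *Suppose that $p\ne1$ and*

$$\sigma\cosh\Big(\frac{q-1}4\ln\kappa\Big)>1.\tag{16}$$

*Then there is an $S$ for which MRHSS$(p,q)$ fails robustly at $\alpha=\sqrt{mL}$. For $(p,q)=(0,2)$, condition (16) is $\kappa>17+12\sqrt2$.*

*Proof* Let $p\ne1$, $\alpha\ge0$, $t>0$, $B=B_2(t)$ and $W_0=(\alpha I+H_0)^{-q}$. We first show that Lemma 1 applies to the limit matrices (7), with the weights of Method 1, whenever the real form $y^TW_0By$ is indefinite.

Take $\hat r=(y,\varepsilon e,0)$ with $\varepsilon>0$, where $e=(1,0)^T$ if $p<1$ and $e=(0,1)^T$ if $p>1$. The number $f_1(\hat r)$ and both quantities in (14) equal $\varepsilon^2e^TD^pJDe=0$. Moreover,

$$\frac{|\hat r^*W_1K_1^2\hat r|}{\|K_1\hat r\|_{W_1}^2}=\Big(\frac{\alpha+\lambda_2}{\alpha+\lambda_{n-1}}\Big)^{|1-p|}<1.$$

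It remains to arrange (13) for $j=2$. Write

$$G=W_0^{1/2}BW_0^{-1/2}=G_s+\omega J,$$

where $G_s$ is real symmetric and indefinite. Let $\det G_s=-\nu^2$. Since $\omega^2-\nu^2=\det G=\det B>0$, we can choose the sign of $\nu$ so that $\omega\nu>0$.

The matrix $J^{-1}G_s$ has trace zero and determinant $-\nu^2$. Hence there is a real unit vector $x$ with $G_sx=\nu Jx$. Then $Gx=(\omega+\nu)Jx$ and $x^TGx=0$. The Cayley–Hamilton theorem gives

$$|x^TG^2x|=\omega^2-\nu^2<(\omega+\nu)^2=\|Gx\|^2.\tag{17}$$

Since $G_sx\ne0$, there are real $y$ arbitrarily close to $W_0^{-1/2}x$ with $y^TW_0By<0$. For each such $y$, choose $\varepsilon>0$ so that

$$f_2(\hat r)=y^TW_0By+\varepsilon^2e^TD^qe=0.$$

As $y\to W_0^{-1/2}x$, we have $\varepsilon\to0$, and (17) gives the strict inequality in (13). So Lemma 1 applies.

For (i), take $p=q=0$ and $t=t_0$. By (5), $h(\alpha,t_0)<0$ on $[0,\alpha_0]$, so the form is indefinite there by Remark 1. Lemma 1 and the uniform convergence in (7) show that each point of $[0,\alpha_0]$ has a neighbourhood and a number $N_0$ such that $S_{t_0,N}$ gives robust failure at all positive shifts in that neighbourhood whenever $N\ge N_0$. A finite subcover provides one $N$ for the whole interval.

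For (ii), take $\alpha=t=g$. Multiplication gives

$$B=\frac1{2g}(gI+H_0)\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix}.$$

Since $(g+L)/(g+m)=\sqrt\kappa$, the form $y^TW_0By$ is a positive multiple of

$$y_1^2-\sigma(1+w)y_1y_2+wy_2^2,\qquad w=\kappa^{(1-q)/2}.$$

It is indefinite exactly when $\sigma(1+w)>2\sqrt w$, which is (16). Lemma 1 and (7) give robust failure for large $N$. For $q=2$, the inequality reduces to $\sqrt\kappa-1>2\kappa^{1/4}$, that is, $\kappa>(1+\sqrt2)^4=17+12\sqrt2$. $\square$

The exponent excluded in Theorem 5 does restore convergence. Using the inner product defined by a Hermitian preconditioner is an established idea [8, 9]. Applied to the first half-step, it gives a bound that depends on $S$. We show that the second half-step gives one that does not.

**Theorem 6** *For every positive definite $A$ and every $\alpha>0$, the residuals of MRHSS$(1,1)$ satisfy*

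$$\|r^{(k+1)}\|_{P^{-1}}^2\le\Big(1-\frac{\alpha m}{(\alpha+m)(\alpha+L)}\Big)\|r^{(k)}\|_{P^{-1}}^2.$$

*Moreover, MRHSS$(p,p)$ is convergent for all positive definite matrices of all orders and all $\alpha>0$ if and only if $p=1$.*

*Proof* The first half-step does not increase the norm, so consider the second with input $r$. As in [2], the Cayley transform $Q=(\alpha I-S)(\alpha I+S)^{-1}$ is unitary, and $T=(H-\alpha I)P^{-1}$ is a Hermitian contraction. From $2\alpha(\alpha I+S)^{-1}=I+Q$ we obtain

$$y:=2\alpha P^{-1}M_2r=r+TQr.$$

Since $\|Qr\|=\|r\|$ and $I-T^2=4\alpha HP^{-2}$, we have both

$$2\operatorname{Re}r^*y=\|y\|^2+\|r\|^2-\|TQr\|^2\ge\|y\|^2\ge\frac{y^*Py}{\alpha+L}$$

and

$$2\operatorname{Re}r^*y=\|Tr+Qr\|^2+r^*(I-T^2)r\ge\frac{4\alpha m}{\alpha+m}\|r\|_{P^{-1}}^2.$$

By (3), the half-step decreases the squared norm by $|r^*y|^2/(y^*Py)$. Multiplying the two inequalities proves the bound.

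If $p=q\ne1$, then (16) holds for large $\kappa$, and Theorem 5 gives a matrix for which the method fails. $\square$

Since $P^{-1}r$ can be updated recursively, one step of MRHSS$(1,1)$ needs two solves with $P$ and one with $\alpha I+S$. This is one more solve with $P$ than MRHSS needs.

## 4 Examples

The following examples are exact and can be checked by hand.

**Example 1** Take $\alpha=1$ and

$$A=\begin{pmatrix}1&-4\\4&19\end{pmatrix},\qquad
M_1=\frac1{20}\begin{pmatrix}10&-4\\40&19\end{pmatrix},\qquad
M_2=\frac1{17}\begin{pmatrix}17&0\\-72&35\end{pmatrix}.$$

Both real forms $r^TM_jr$ are positive at $(1,0)^T$. The first is negative at $(1,-1)^T$ and the second at $(1,1)^T$. Hence (2) fails, although MRHSS is convergent by Theorem 3(iii). The necessity assertion of [11, Theorem 2] is therefore incorrect.

This matrix also shows that $(\beta_k,\gamma_k)$ need not minimize $\|r^{(k+1)}\|$ jointly, contrary to [11, Theorem 1]. From $r^{(0)}=(1,0)^T$, the step lengths $(2,17/35)$ give a zero residual. MRHSS instead gives $r^{(1/2)}=(16,-4)^T/17$. This is not an eigenvector of $M_2$, so $r^{(1)}\ne0$.

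**Example 2** Take $\alpha=2$ and

$$A=\begin{pmatrix}2&-11&-20\\11&2&7\\20&-7&22\end{pmatrix},\qquad r^{(0)}=\begin{pmatrix}0\\2\\1\end{pmatrix}.$$

Here $H=\operatorname{diag}(2,2,22)$ and $\alpha<\alpha_{\rm cr}=6-\sqrt{11}$. The two search directions are

$$P^{-1}r^{(0)}=\tfrac1{24}(0,12,1)^T,\qquad(\alpha I+S)^{-1}r^{(0)}=\tfrac14(1,2,-1)^T.$$

Both are orthogonal to $A^Tr^{(0)}=(42,-3,36)^T$. Thus MRHSS never moves, whereas HSS with the same shift converges.

**Example 3** Let $\omega=\sqrt{15}$ and

$$A=\begin{pmatrix}1&14.1\,\omega&-17.95\,\omega\\-14.1\,\omega&1&30.75\\17.95\,\omega&-30.75&81\end{pmatrix},\qquad r^{(0)}=\begin{pmatrix}0\\1\\3\end{pmatrix}.$$

Take $\alpha=\sqrt{mL}=9$. Then $P^{-1}r^{(0)}=(0,3,1)^T/30$ and $(\alpha I+S)^{-1}r^{(0)}=(\omega,7,6)^T/36$. Consequently

$$30M_1r^{(0)}=(24.35\,\omega,\ 33.75,\ -11.25)^T,\qquad36M_2r^{(0)}=(-8\omega,\ -20,\ 540)^T.$$

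The first vector is orthogonal to $r^{(0)}$, and the second is orthogonal to $P^{-2}r^{(0)}=(0,27,1)^T/2700$. Both step lengths of MRHSS$(0,2)$ vanish. The weighted method of [10] is therefore not unconditionally convergent.

## 5 Conclusions

The MRHSS method is convergent exactly when its two half-steps have no common stagnation vector. For $n\ge3$, this criterion yields the sharp thresholds $(\sqrt L-\sqrt m)^2/4$ for the shift and $2mL/(L-m)$ for the norm of the skew-Hermitian part. For $n\ge4$ and unrestricted $S$, the shift $(m+L)/2$ is worst-case optimal for every number of steps. Minimizing both half-steps in the $(\alpha I+H)^{-1}$-norm removes the restriction on the shift.

These are worst-case statements over $S$. They are compatible with the fast convergence observed in [11] for structured problems and small shifts, but they show that positive definiteness alone does not justify such shifts. We have not determined the exact full-step factor under a finite bound on $\|S\|$, where $\rho_1\rho_2$ is an upper bound. Nor have we determined $\mathcal E_k(\alpha)$ for $k\ge2$ at shifts above $\alpha_{\rm cr}$ other than $(m+L)/2$.

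## References

1. Ameri, A., Beik, F.P.A.: Note to the convergence of minimum residual HSS method. J. Math. Model. **9**, 323–330 (2021)
2. Bai, Z.-Z., Golub, G.H., Ng, M.K.: Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl. **24**, 603–626 (2003)
3. Beik, F.P.A., Benzi, M., Najafi-Kalyani, M.: Accelerating iterative solvers via a two-dimensional minimum residual technique. arXiv:2303.12473 (2023)
4. Embree, M.: The tortoise and the hare restart GMRES. SIAM Rev. **45**, 259–266 (2003)
5. Gustafson, K.E., Rao, D.K.M.: Numerical Range: The Field of Values of Linear Operators and Matrices. Springer, New York (1997)
6. He, Y.: The worst-case root-convergence factor of GMRES(1). arXiv:2501.10248 (2025)
7. Shisha, O., Mond, B.: Bounds on differences of means. In: Shisha, O. (ed.) Inequalities, pp. 293–308. Academic Press, New York (1967)
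8. Spillane, N.: Hermitian preconditioning for a class of non-Hermitian linear systems. SIAM J. Sci. Comput. **46**, A1903–A1922 (2024)
9. Starke, G.: Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems. Numer. Math. **78**, 103–117 (1997)
10. Yang, A.-L.: On the convergence of the minimum residual HSS iteration method. Appl. Math. Lett. **94**, 210–216 (2019)
11. Yang, A.-L., Cao, Y., Wu, Y.-J.: Minimum residual Hermitian and skew-Hermitian splitting iteration method for non-Hermitian positive definite linear systems. BIT Numer. Math. **59**, 299–319 (2019)
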